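\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\ball{\mathbb{B}}
\def\bx{\bar x}
\def\by{\bar y}
\def\hz{\hat z}
\def\tto{\rightrightarrows}
\def\eps{\varepsilon}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\lopen}{lopen}
\DeclareMathOperator{\cco}{\overline{co}}

\begin{document}

\begin{center}
{\large\bf On regularity of relaxed one-sided Lipschitz mappings\\[2pt] in Banach spaces}

\bigskip
Claude. Autonomous unpublished manuscript
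\end{center}

\begin{small}
\begin{quote}
{\bf Abstract.}
In $\R^n$, an upper semicontinuous mapping with compact convex values is metrically regular if it is relaxed one-sided Lipschitz with a negative constant. The known proof rests on Kakutani's fixed point theorem. We obtain the same conclusion, with the sharp constant, in every Banach space. Compactness of the values can be dropped as well: bounded closed convex values suffice if the mapping is locally uniformly continuous, or if it is upper hemicontinuous and the space is uniformly smooth. An arbitrary $m$-accretive operator may be added, provided that in the uniformly continuous case the sum has a closed graph. Thus, in these three settings, the classical surjectivity theorems for strongly accretive mappings survive when ``for all pairs of values'' is weakened to ``for each value there is a value''. A converse holds in the same settings: the one-sided condition, written with the right derivative of the norm, is equivalent to the corresponding Lipschitz estimates for the set-valued resolvents. With the left derivative in its place, surjectivity can fail even for a Lipschitz mapping on a space isomorphic to a Hilbert space.

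\medskip\noindent
{\bf Key Words.} metric regularity, semiregularity, relaxed one-sided Lipschitz mapping, accretive operator, set-valued resolvent

\medskip\noindent
{\bf AMS Subject Classification (2020)} 49J53, 47H06, 47H04, 47J22, 34A60.
\end{quote}
\end{small}

\section{Introduction}

Let $T:X\tto X$ be a set-valued mapping on a real Banach space and let $\by\in T(\bx)$. Two numbers describe how well the inclusion $y\in T(x)$ can be solved when $y$ is close to $\by$. The first one, $\lopen T(\bx,\by)$, is the supremum of all $c>0$ such that
\[
 c\,\dist\big(\bx,T^{-1}(y)\big)\le\|y-\by\|\quad\text{for all $y$ near $\by$}.
\]
The second one, $\sur T(\bx,\by)$, is the supremum of all $c>0$ such that
\[
 c\,\dist\big(x,T^{-1}(y)\big)\le\dist\big(y,T(x)\big)\quad\text{for all $(x,y)$ near $(\bx,\by)$}.
\]
If the first number is positive, $T$ is \emph{semiregular} at $(\bx,\by)$; if the second one is, $T$ is (metrically) \emph{regular} around this point. An account of both properties is given by Cibulka, Fabian and Kruger \cite{CFK}. One of the sufficient conditions in that paper involves no derivative or linear approximation. Up to the sign of the mapping it reads as follows \cite[Corollary 3.9]{CFK}; it goes back to Beyn and Rieger \cite{BR10,BR11}, and related descriptions of the solution sets can be found in \cite{BR13,EMR}.

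\begin{theorem}\label{thmFinite}
Let $\ell>0$, and let $F:\R^n\tto\R^n$ be upper semicontinuous with nonempty compact convex values on a closed ball centered at $\bx$. Assume that, for all $x,x'$ in this ball,
\begin{equation}\label{eqROSL}
 \forall v\in F(x)\ \ \exists v'\in F(x'):\quad \langle v'-v,x'-x\rangle\ge\ell\|x'-x\|^2 .
\end{equation}
Then $\sur F(\bx,\by)\ge\ell$ for each $\by\in F(\bx)$.
\end{theorem}

Condition \eqref{eqROSL} says that $-F$ is \emph{relaxed one-sided Lipschitz} with the constant $-\ell$. This is a standard hypothesis in the theory of differential inclusions \cite{DF,DFR}, also in Banach spaces \cite{CDL}. In that theory Theorem~\ref{thmFinite} supplies equilibria and makes the implicit Euler step solvable.

The proof of Theorem~\ref{thmFinite} freezes the pair $(x,v)$ and applies Kakutani's theorem \cite[Theorem 3.7]{CFK}. The one-point statement obtained in this way is false in $\ell_2$ (Example~\ref{exOnePoint}). The closest infinite-dimensional results known to us are due to Rieger and Weth \cite{RW}. They work in Hilbert spaces and Gelfand triples, keep the one-point condition, and add hypotheses of weak continuity or compactness type.

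On the other hand, no compactness is needed when the inequality holds for \emph{all} $v\in F(x)$ and \emph{all} $v'\in F(x')$. This leads to accretive operators, whose surjectivity was established by Browder \cite{Browder} in spaces with a uniformly convex dual, and by Martin \cite{Martin} and Deimling \cite{Deimling} for continuous mappings in any Banach space. Sums with an $m$-accretive operator were treated by Barbu \cite{Barbu72} and, for upper semicontinuous perturbations with compact convex values, by Bothe \cite{Bothe}. These theorems depend on the fact that approximate solutions are close to one another. Under \eqref{eqROSL} they are not. For instance, the zeros of $F(x):=x+\ball_X$ fill the whole unit ball.

We show that solvability does not depend on this uniqueness. To write \eqref{eqROSL} without an inner product, we use the right derivative of the norm,
\[
 [u,h]:=\lim_{s\downarrow0}\frac{\|u+sh\|-\|u\|}{s}=\inf_{s>0}\frac{\|u+sh\|-\|u\|}{s},\qquad u,h\in X .
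\]

\begin{definition}\label{defRA}
Let $U\subset X$ and $\ell\in\R$. A mapping $F:U\tto X$ with nonempty values is called {\em $\ell$-relaxed accretive} if
\begin{equation}\label{eqRA}
 \inf_{v'\in F(x')}\,[x'-x,\,v-v']\le-\ell\|x'-x\|\quad\text{whenever}\quad x,x'\in U\ \text{ and }\ v\in F(x).
\end{equation}
\end{definition}

This is the Banach space form of the relaxed one-sided Lipschitz condition for $-F$. In a Hilbert space, for bounded closed convex values, it coincides with \eqref{eqROSL}. Our main result is the following.

\begin{theorem}\label{thmMain}
Let $X$ be a Banach space, $U\subset X$ an open set, $\ell>0$, and $A:X\tto X$ an $m$-accretive operator. Let $F:U\tto X$ be an $\ell$-relaxed accretive mapping with nonempty bounded closed convex values. Assume one of the following conditions:
\begin{itemize}
\item[\rm(H1)] $F$ is upper semicontinuous and has compact values;
\item[\rm(H2)] $F$ is locally uniformly continuous in the Hausdorff metric, and $\gph(A+F)$ is closed in $U\times X$;
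\item[\rm(H3)] $X$ is uniformly smooth and $F$ is upper hemicontinuous.
\end{itemize}
Then
\begin{equation}\label{eqMain}
 \ball(y,\ell t)\subset(A+F)\big(\ball(x,t)\big)\quad\text{whenever}\quad y\in(A+F)(x)\ \text{ and }\ \ball(x,t)\subset U .
\end{equation}
In particular, $\sur(A+F)\ge\ell$ at every point of the graph. If $U=X$, then $A+F$ is surjective and
\begin{equation}\label{eqGlobal}
 \ell\,\dist\big(x,(A+F)^{-1}(y)\big)\le\dist\big(y,(A+F)(x)\big)\quad\text{for all}\quad x,y\in X .
\end{equation}
\end{theorem}

Conditions (H1) and (H2) put no restriction on the space. The closedness in (H2) is automatic if $A=0$ or, more generally, if $A$ is single-valued and continuous on $X$. Condition (H3) covers discontinuous superposition operators on $L^p$ for $1<p<\infty$. The constant is sharp, as $A:=0$ and $F(x):=\ell x$ show.

The paper is arranged as follows. In Section~\ref{secApprox} we place between two small enlargements of $F$ a mapping $G$ such that $I-\lambda G$ is a set-valued contraction. The underlying idea, that one trajectory of a one-sided Lipschitz inclusion can be made to follow another, comes from the Filippov-type theorem of Donchev and Farkhi \cite{DF}; see also \cite{DFR}. Nadler's iteration \cite{Nadler} then solves the enlarged inclusion.

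The main difficulty is to remove the enlargement, since the solutions obtained need not converge as it shrinks. This is done in Section~\ref{secSemi}. Under (H1) we adapt the method of asymptotic centers \cite{Edelstein,Lim}. Under (H3) an arbitrary sequence of approximate solutions may have no cluster point. We show instead that each solution of a slightly enlarged inclusion is close to solutions of all less enlarged ones. The argument alternates resolvent steps with convex combinations of values.

Section~\ref{secReg} passes from semiregularity to regularity and contains the converse statement, Theorem~\ref{thmResolvent}. Section~\ref{secEx} gives an application and examples concerning the assumptions.

\paragraph{Notation and terminology.}
Open and closed balls are written $\ball(x,r)$ and $\ball[x,r]$, the closed unit ball is $\ball_X$, and $\cco$ stands for the closed convex hull. The function $[u,\cdot]$ is sublinear and $1$-Lipschitz. It does not change when $u$ is multiplied by a positive number, and $[u,h+\alpha u]=[u,h]+\alpha\|u\|$ for $\alpha\in\R$. We put $\sigma(K,p):=\sup_{v\in K}\langle p,v\rangle$ and call $F$ \emph{upper hemicontinuous} if $x\longmapsto\sigma(F(x),p)$ is upper semicontinuous, in the norm topology, for each $p\in X^*$.

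If $X$ is uniformly smooth, then it is reflexive, each $u\ne0$ has a unique norming functional $j(u)$ of norm one, $[u,h]=\langle j(u),h\rangle$, and $j$ is uniformly continuous on the unit sphere.

An operator $A:X\tto X$ is \emph{$m$-accretive} if $(I+\lambda A)^{-1}$ is a single-valued nonexpansive mapping defined on all of $X$ for each $\lambda>0$. We use the following standard facts about such operators \cite[Chapters 3 and 4]{Barbu}.
\begin{itemize}
\item[(A1)] The graph of $A$ is closed. If $X$ is uniformly smooth, then the graph is sequentially closed in the norm$\,\times\,$weak topology, and $\langle j(z-z'),a-a'\rangle\ge0$ for $(z,a),(z',a')\in\gph A$ with $z\neq z'$.
\item[(A2)] For $\bx\in\dom A$ and an integrable $w:[0,t_0]\to X$, the problem $\dot b+A(b)\ni-w$, $b(0)=\bx$, has a unique mild solution. It is continuous on $[0,t_0]$, its restriction to $[0,t]$ depends only on the restriction of $w$ to $[0,t]$, and
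\[
 \|b(t)-z\|\le\|b(s)-z\|+\int_s^t[b(\xi)-z,\,-w(\xi)-a]\,d\xi
\]
whenever $(z,a)\in\gph A$ and $0\le s\le t\le t_0$.
\end{itemize}
A \emph{step function} is a bounded function $w:[0,t_0)\to X$ such that each $t\in[0,t_0)$ has a right neighborhood $[t,t+\delta)$ on which $w$ is constant. Such a function has countably many values and is locally Bochner integrable. We allow $t_0=0$ and $t_0=\infty$, and order step functions by extension. The union of a chain of step functions with a common bound is a step function.

\section{Approximation by contractions}\label{secApprox}

Throughout this section, $A$ is $m$-accretive, $F:U\tto X$ is $\ell$-relaxed accretive, and $0<c<\ell$. We fix a point $\bx$ and positive numbers $R$ and $M$ with
\begin{equation}\label{eqLocal}
 \ball(\bx,5R)\subset U\quad\text{and}\quad F\big(\ball(\bx,5R)\big)\subset M\ball_X .
\end{equation}
No continuity or convexity is needed yet. Put $D:=\ball(\bx,4R)$. For $r\in(0,R]$ and $x\in D$ define
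\[
 F_r(x):=\cco F\big(\ball(x,r)\big)\quad\text{and}\quad Z_r:=\{z\in D:\ 0\in A(z)+F_r(z)\}.
\]
Both sets increase with $r$, and $F(x)\subset F_r(x)\subset M\ball_X$.

\begin{proposition}\label{propG}
For each $r\in(0,R/3]$ there are $\lambda\in(0,1/c)$ and a convex-valued mapping $G:D\tto X$, with graph closed in $D\times X$, such that
\begin{itemize}
\item[\rm(i)] $F_r(x)\subset G(x)\subset F_{3r}(x)$ for each $x\in D$;
\item[\rm(ii)] for all $x,x'\in D$ and $v\in G(x)$ there is $v'\in G(x')$ with
\[
 \|(x'-\lambda v')-(x-\lambda v)\|\le(1-\lambda c)\|x'-x\| .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Pick $c'\in(c,\ell)$, and then $\lambda>0$ so small that $\lambda M<r$ and $e^{-c'\lambda}<1-c\lambda$. For $x\in\ball(\bx,4R+r)$ put $E(x):=F(\ball(x,2r))$. Applying \eqref{eqRA} to the points $x+h$ and $x'+h$ with $\|h\|<2r$, we see that $E$ is $\ell$-relaxed accretive. Moreover, if $v\in E(x)$, then $v\in E(x')$ for all $x'$ near $x$.

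Let $x\in D$. Call a step function $w:[0,t_0)\to M\ball_X$, where $t_0\le\lambda$, \emph{admissible for $x$} if its path $\gamma(t):=x-\int_0^tw$ satisfies $w(t)\in E(\gamma(t))$ for every $t\in[0,t_0)$. The path stays in $\ball(x,r)$. Set
\[
 G(x):=\cco\Big\{\frac1\lambda\int_0^\lambda w:\ w\text{ is defined on $[0,\lambda)$ and admissible for }x\Big\}.
\]
Constant functions with a value in $F(\ball(x,r))$ are admissible, and all admissible functions take values in $F(\ball(x,3r))$. This proves (i).

Now let $w$ be admissible for $x$ on $[0,\lambda)$, with the path $\gamma$, and let $x'\in D$. By Zorn's lemma, there is a maximal function $w':[0,t_0)\to M\ball_X$ which is admissible for $x'$ and whose path $\gamma'$ satisfies
\begin{equation}\label{eqFollow}
 \|\gamma'(t)-\gamma(t)\|\le e^{-c't}\|x'-x\|\quad\text{for each}\quad t\in[0,t_0].
\end{equation}
Suppose that $t_0<\lambda$, and put $u:=\gamma'(t_0)-\gamma(t_0)$. If $u=0$, let $v':=w(t_0)$. Otherwise choose $v'\in E(\gamma'(t_0))$ with $[u,w(t_0)-v']<-c'\|u\|$. In both cases, for all small $s\ge0$, we have $w(t_0+s)=w(t_0)$, $v'\in E(\gamma'(t_0)-sv')$, and
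\[
 \|u+s(w(t_0)-v')\|\le(1-c's)\|u\|\le e^{-c's}\|u\| .
\]
Hence $w'$ can be continued by the constant $v'$, contrary to its maximality. So $t_0=\lambda$.

Since $\gamma'(\lambda)\in x'-\lambda G(x')$ and the distance to a convex set is a continuous convex function, \eqref{eqFollow} gives
\[
 \dist\big(x-\lambda v,\ x'-\lambda G(x')\big)\le e^{-c'\lambda}\|x'-x\|\quad\text{for each}\quad v\in G(x).
\]
As $e^{-c'\lambda}<1-c\lambda$, we get (ii). The same estimate shows that $G$ is Lipschitz in the Hausdorff metric. Its values are closed, hence so is its graph.
\end{proof}

The next statement is a forward--backward version of Nadler's theorem. The term containing $L$ will be needed under (H3).

\begin{proposition}\label{propSolve}
Let $G$ be as in Proposition~\ref{propG}, and let $L\ge0$ and $\hz\in X$. Suppose that $z\in D$ and $y\in A(z)+G(z)+L(z-\hz)$, and that $\ball[z,\rho]\subset D$ for $\rho:=\|y\|/(L+c)$. Then there is $z'\in\ball[z,\rho]$ such that
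\[
 0\in A(z')+G(z')+L(z'-\hz).
\]
\end{proposition}

\begin{proof}
Put $\widetilde A:=A+L(\cdot-\hz)$ and $Q:=(I+\lambda\widetilde A)^{-1}$. Then
\[
 Q(u)=\Big(I+\frac{\lambda}{1+\lambda L}A\Big)^{-1}\Big(\frac{u+\lambda L\hz}{1+\lambda L}\Big),\qquad u\in X,
\]
so $Q$ is Lipschitz with the constant $1/(1+\lambda L)$. Let $z_0:=z$ and write $y=a+v_0$ with $a\in\widetilde A(z)$ and $v_0\in G(z)$. Given $(z_k,v_k)\in\gph G$, put $z_{k+1}:=Q(z_k-\lambda v_k)$ and obtain $v_{k+1}\in G(z_{k+1})$ from Proposition~\ref{propG}(ii). As $z_0=Q(z_0+\lambda a)$, induction yields
\[
 \|z_{k+1}-z_k\|\le\Big(\frac{1-\lambda c}{1+\lambda L}\Big)^k\frac{\lambda\|y\|}{1+\lambda L}.
\]
The right-hand sides add up to $\rho$. Thus the iterates remain in $\ball[z,\rho]\subset D$ and the construction never stops. Both $(z_k)$ and $(z_k-\lambda v_k)$ are Cauchy sequences, so $(z_k,v_k)$ converges to some $(z',v')\in\gph G$. Finally, $z'=Q(z'-\lambda v')$ means that $-v'\in\widetilde A(z')$.
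\end{proof}

Taking $L:=0$, $z:=\bx$, and $G$ corresponding to $r/3$, we obtain:

\begin{corollary}\label{corZ}
If $\by\in(A+F)(\bx)$ and $\|\by\|\le cR$, then $Z_r$ meets $\ball[\bx,\|\by\|/c]$ for each $r\in(0,R]$.
\end{corollary}

\section{Semiregularity of the sum}\label{secSemi}

In this section the assumptions of Theorem~\ref{thmMain} are in force. The mapping $F$ is then locally bounded. This is clear under (H1) and (H2). Under (H3), let $x_k\to x\in U$ and $v_k\in F(x_k)$. Then $\sup_k\langle p,v_k\rangle<\infty$ for each $p\in X^*$, and $(v_k)$ is bounded by the Banach--Steinhaus theorem.

Given $\bx\in U$ and $c\in(0,\ell)$, we may therefore choose $R$ and $M$ satisfying \eqref{eqLocal} and use the notation of Section~\ref{secApprox}. Under (H2) we take $R$ so small that $F$ is uniformly continuous on $\ball(\bx,5R)$. We first check that limits of approximate solutions are solutions.

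\begin{proposition}\label{propClosed}
If $z_k\to z\in D$, $y_k\to y$, $r_k\to0$, and $y_k\in A(z_k)+F_{r_k}(z_k)$, then $y\in(A+F)(z)$. In particular, $\gph(A+F)$ is closed in $U\times X$.
\end{proposition}

\begin{proof}
Choose $v_k\in F_{r_k}(z_k)$ with $y_k-v_k\in A(z_k)$.

Under (H1), the convexity of $F(z)$ gives $\dist(v_k,F(z))\to0$. So a subsequence of $(v_k)$ converges to some $v\in F(z)$, and $y-v\in A(z)$ by (A1).

Under (H2), the convexity of $F(z_k)$ gives $\dist(v_k,F(z_k))\to0$. So $(z,y)$ lies in the closure of $\gph(A+F)$, hence in the graph itself.

Under (H3), a subsequence of $(v_k)$ converges weakly to some $v$. Upper hemicontinuity implies that $\langle p,v\rangle\le\sigma(F(z),p)$ for each $p\in X^*$. Thus $v\in F(z)$, and (A1) applies again.

The last assertion follows because $F\subset F_r$ and $\bx\in U$ is arbitrary.
\end{proof}

Neither this proof nor that of local boundedness used \eqref{eqRA}. It remains to produce a convergent sequence of approximate solutions. For compact values, any sequence will do after passing to a subsequence.

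\begin{proposition}\label{propCompact}
Assume {\rm(H1)} and let $\bx\in\dom A$. If $r_n\to0$ and $z_n\in Z_{r_n}\cap\ball[\bx,R]$, then $(z_n)$ has a convergent subsequence.
\end{proposition}

\begin{proof}
Choose $v_n\in F_{r_n}(z_n)$ with $-v_n\in A(z_n)$. Fix a free ultrafilter $\mathcal U$ on $\N$ and consider the $1$-Lipschitz function
\[
 \tau(x):=\lim_{\mathcal U}\|x-z_n\|,\qquad x\in X .
\]
It suffices to prove that $\inf\tau=0$. Indeed, there are then points $x_k$ for which the sets $N_k:=\{n:\|z_n-x_k\|<2^{-k}\}$ belong to $\mathcal U$, and increasing indices $n_k\in N_1\cap\dots\cap N_k$ give a Cauchy subsequence. Suppose, on the contrary, that $\inf\tau>0$.

\medskip
{\sc Step 1.} {\it For each $x\in D$ there are $v\in F(x)$ and $\lambda>0$ such that}
\begin{equation}\label{eqQuot}
 \lim_{\mathcal U}q_n\le-\tfrac34c\,\tau(x),\quad\text{\it where}\quad
 q_n:=\frac{\|x-z_n+\lambda(v_n-v)\|-\|x-z_n\|}{\lambda}.
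\end{equation}

Put $\eps:=c\tau(x)/4$. The set $F(x)+\eps\ball_X$ is closed and convex, so it contains $F_{3r}(x)$ for some $r\in(0,R/3]$. Take the corresponding $\lambda$ and $G$ from Proposition~\ref{propG}. For large $n$ we have $v_n\in F_r(z_n)\subset G(z_n)$, and hence there is $w_n\in G(x)$ with
\[
 \|x-z_n+\lambda(v_n-w_n)\|\le(1-\lambda c)\|x-z_n\| .
\]
Choose $w_n'\in F(x)$ with $\|w_n-w_n'\|\le\eps$. By compactness, $v:=\lim_{\mathcal U}w_n'$ exists in $F(x)$. Since $q_n\le-c\|x-z_n\|+\|w_n-v\|$, we get \eqref{eqQuot}.

\medskip
{\sc Step 2.} {\it The function $\tau$ tends to zero along a curve.}

Note that $\tau(\bx)\le R$. By Zorn's lemma, there is a maximal step function $w:[0,t_0)\to M\ball_X$ for which the mild solution $b$ in (A2) satisfies
\begin{equation}\label{eqDecay}
 \tau(b(t))\le Re^{-ct/2}\quad\text{for each}\quad t\in[0,t_0).
\end{equation}
Suppose that $t_0<\infty$ and put $x:=b(t_0)$. Then \eqref{eqDecay} also holds at $t_0$. In particular, $\|x-\bx\|\le\tau(x)+\tau(\bx)\le2R$, so $x\in D$. Take $v$ and $\lambda$ from {\sc Step 1} and continue $w$ by the constant $v$. There is $\delta>0$ such that the continued solution satisfies $\|b(t)-x\|\le\lambda c\tau(x)/8$ on $[t_0,t_0+\delta]$. For these $t$ and every $n$,
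\[
 [b(t)-z_n,\,v_n-v]\le\frac{\|b(t)-z_n+\lambda(v_n-v)\|-\|b(t)-z_n\|}{\lambda}\le q_n+\tfrac14c\,\tau(x).
\]
The inequality in (A2) with $(z,a):=(z_n,-v_n)$ now gives
\[
 \|b(t_0+s)-z_n\|\le\|x-z_n\|+s\big(q_n+\tfrac14c\,\tau(x)\big)\quad\text{for each}\quad s\in[0,\delta].
\]
Passing to the limit along $\mathcal U$, we obtain
\[
 \tau(b(t_0+s))\le(1-cs/2)\tau(x)\le Re^{-c(t_0+s)/2},
\]
contrary to the maximality of $w$. Therefore $t_0=\infty$, and \eqref{eqDecay} contradicts $\inf\tau>0$.
\end{proof}

The mapping $x\longmapsto x+\ball_X$ shows that Proposition~\ref{propCompact} fails for noncompact values. In that case the approximate solutions have to be chosen one after another. What matters in the next statement is that $r$ does not depend on $r'$ or on $\hz$.

\begin{proposition}\label{propRefine}
Assume {\rm(H2)} or {\rm(H3)}. For each $\eps\in(0,R]$ there is $r\in(0,R]$ such that
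\[
 Z_{r'}\cap\ball[\hz,\eps]\ne\emptyset\quad\text{whenever}\quad\hz\in Z_r\cap\ball[\bx,2R]\ \text{ and }\ r'\in(0,R].
\]
\end{proposition}

\begin{proof}
Given $r'$, let $G$ be the mapping from Proposition~\ref{propG} corresponding to $r'/3$. Thus $F\subset G\subset F_{r'}$ on $D$, and it suffices to find a zero of $A+G$ in $\ball[\hz,\eps]$. This ball is contained in $D$.

Under (H2), uniform continuity and convexity of the values provide $r$ such that $F_r(z)\subset F(z)+c\eps\ball_X$ for all $z\in D$. If $\hz\in Z_r$, then $A(\hz)+G(\hz)$ contains a vector of norm at most $c\eps$, and Proposition~\ref{propSolve} with $L:=0$ finishes the proof.

From now on assume (H3). Put $\theta:=c\eps/2$ and find $\kappa\in(0,1)$ such that
\begin{equation}\label{eqJ}
 \|j(u+h)-j(u)\|\le\frac{\theta}{8M}\quad\text{whenever}\quad u\ne0\ \text{ and }\ \|h\|\le\kappa\|u\| .
\end{equation}
Define, in this order,
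\[
 s:=\min\Big\{1,\frac{\kappa\theta}{4M}\Big\},\quad
 N:=\Big\lceil\frac{8M}{s\theta}\Big\rceil,\quad
 L_k:=2^{N-k}\,\frac{4M}{\eps}\ \ (0\le k\le N),\quad
 r:=\min\Big\{R,\frac{\kappa\theta}{L_0}\Big\}.
\]
None of these numbers depends on $r'$. Let $\hz\in Z_r\cap\ball[\bx,2R]$, and choose $\hat v\in F_r(\hz)$ with $-\hat v\in A(\hz)$.

\medskip
{\sc Step 1.} {\it If $z\in D$, $\|z-\hz\|\ge\theta/L_0$, and $a\in A(z)$, then there is $w\in F(z)$ such that}
\begin{equation}\label{eqOutward}
 \langle j(z-\hz),a+w\rangle\ge-\theta/2 .
\end{equation}

Put $p:=j(z-\hz)$. Let $x\in\ball(\hz,r)$ and $v\in F(x)$. As $r\le\kappa\|z-\hz\|$, we have $x\ne z$, and $p':=j(z-x)$ satisfies $\|p'-p\|\le\theta/(8M)$. By \eqref{eqRA}, $\sigma(F(z),p')\ge\langle p',v\rangle$. Both sides are $M$-Lipschitz functions of $p'$, so
\[
 \sigma(F(z),p)\ge\langle p,v\rangle-\theta/4 .
\]
This inequality extends to the closed convex hull of all such $v$, and hence holds for $v:=\hat v$. By (A1), $\langle p,a+\hat v\rangle\ge0$. Therefore $\langle p,a\rangle+\sigma(F(z),p)\ge-\theta/4$, which gives \eqref{eqOutward}.

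\medskip
{\sc Step 2.} {\it There is $z\in\ball[\hz,\eps/2]$ such that $A(z)+G(z)$ contains a vector of norm at most $\theta$.}

We construct points $z_k$, with $k\le N$, for which $u_k:=L_k(z_k-\hz)$ satisfies
\begin{equation}\label{eqInd}
 -u_k\in A(z_k)+G(z_k)\quad\text{and}\quad\|u_k\|\le2M-ks\theta/4 .
\end{equation}
We stop as soon as $\|u_k\|\le\theta$. By the choice of $N$, this happens at the latest for $k=N$. Since $\|z_k-\hz\|\le2M/L_N=\eps/2$, the last point is the required one.

The set $A(\hz)+G(\hz)$ contains $-\hat v+F(\hz)$, hence a vector of norm at most $2M$. Proposition~\ref{propSolve} with $z:=\hz$ and $L:=L_0$ yields $z_0$.

Suppose that $k<N$, that $z_k$ has been found, and that $\|u_k\|>\theta$. Write $-u_k=a+v$ with $a\in A(z_k)$ and $v\in G(z_k)$. As $\|z_k-\hz\|>\theta/L_0$, {\sc Step 1} provides $w\in F(z_k)\subset G(z_k)$. The vector $d:=w-v=(a+w)+u_k$ satisfies
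\[
 \|d\|\le2M\quad\text{and}\quad\langle j(u_k),d\rangle\ge\|u_k\|-\theta/2\ge\theta/2 .
\]
Because $G(z_k)$ is convex and $L_{k+1}=L_k/2$, we have
\[
 y:=sd-\tfrac12u_k=a+(v+sd)+L_{k+1}(z_k-\hz)\in A(z_k)+G(z_k)+L_{k+1}(z_k-\hz).
\]
Further, $\|sd\|\le\kappa\theta/2\le\kappa\|u_k/2\|$. So $y\neq0$, and by \eqref{eqJ} the functional $p:=j(-y)$ satisfies $\langle p,d\rangle\ge\theta/2-\theta/4$. Consequently,
\[
 \|y\|=\langle p,\tfrac12u_k-sd\rangle\le\tfrac12\|u_k\|-s\theta/4 .
\]
Every $z'$ with $\|z'-z_k\|\le\|y\|/L_{k+1}$ therefore satisfies
\begin{equation}\label{eqGain}
 L_{k+1}\|z'-\hz\|\le\|y\|+\tfrac12\|u_k\|\le\|u_k\|-s\theta/4 .
\end{equation}
In particular, all such $z'$ lie in $\ball[\hz,\eps/2]\subset D$. Proposition~\ref{propSolve} with $z:=z_k$ and $L:=L_{k+1}$ now yields $z_{k+1}$, and \eqref{eqGain} shows that \eqref{eqInd} holds for $k+1$. This completes {\sc Step 2}.

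\medskip
Finally, apply Proposition~\ref{propSolve} with $L:=0$ at the point $z$ from {\sc Step 2}. We get a zero of $A+G$ at a distance at most $\theta/c=\eps/2$ from $z$, hence in $\ball[\hz,\eps]$.
\end{proof}

\begin{theorem}\label{thmSemi}
Under the assumptions of Theorem~\ref{thmMain}, we have $\lopen(A+F)(\bx,\by)\ge\ell$ for each $(\bx,\by)\in\gph(A+F)$.
\end{theorem}

\begin{proof}
Fix $c\in(0,\ell)$ and choose $R$ and $M$ as above. We show that
\[
 \dist\big(\bx,(A+F)^{-1}(y)\big)\le\rho:=\|y-\by\|/c\quad\text{for each}\quad y\in\ball[\by,cR].
\]
Replacing $A$ by $A-y$ and $\by$ by $\by-y$, we may assume that $y=0$. By Corollary~\ref{corZ}, every set $Z_r$ meets $\ball[\bx,\rho]$. Under (H1), Propositions~\ref{propCompact} and \ref{propClosed} give a zero of $A+F$ in this ball.

Under (H2) or (H3), fix $\delta\in(0,R]$. For $k\ge1$ let $r_k$ be given by Proposition~\ref{propRefine} with $\eps:=2^{-k}\delta$. Decreasing these numbers, we may assume that $r_k\to0$. Pick $z_1\in Z_{r_1}\cap\ball[\bx,\rho]$, and then successively $z_{k+1}\in Z_{r_{k+1}}$ with $\|z_{k+1}-z_k\|\le2^{-k}\delta$. This is possible because all the points stay in $\ball[\bx,\rho+\delta]\subset\ball[\bx,2R]$. By Proposition~\ref{propClosed}, their limit is a zero of $A+F$ in $\ball[\bx,\rho+\delta]$. It remains to let $\delta\downarrow0$.

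As $c<\ell$ was arbitrary, the theorem is proved.
\end{proof}

\section{Regularity and resolvents}\label{secReg}

For a mapping with a closed graph, semiregularity at all points with a common constant implies regularity. This is a known consequence of Ekeland's principle (compare \cite{Ioffe} and \cite[Section 4]{CFK}). We include the argument in order to keep track of the radii.

\begin{proposition}\label{propEkeland}
Let $U\subset X$ be open and $\ell>0$. Suppose that the graph of $T:U\tto X$ is closed in $U\times X$ and that $\lopen T\ge\ell$ at each of its points. Then $\ball(\by,\ell t)\subset T(\ball(\bx,t))$ whenever $\by\in T(\bx)$ and $\ball(\bx,t)\subset U$.
\end{proposition}

\begin{proof}
Let $y\in\ball(\by,\ell t)$. Choose $0<c<c'<\ell$ and $t'<t$ with $\|y-\by\|<ct'$. The set $\Gamma:=\gph T\cap(\ball[\bx,t']\times X)$ is complete in the metric
\[
 d\big((x,v),(x',v')\big):=\max\{\|x-x'\|,\|v-v'\|/c'\}.
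\]
Ekeland's principle gives $(x,v)\in\Gamma$ such that $c\,d((x,v),(\bx,\by))\le\|y-\by\|$ and
\begin{equation}\label{eqEk}
 \|v'-y\|\ge\|v-y\|-c\,d\big((x,v),(x',v')\big)\quad\text{for each}\quad(x',v')\in\Gamma .
\end{equation}
Thus $\|x-\bx\|<t'$. Suppose that $v\ne y$, and put $v':=v+s(y-v)$ with a small $s>0$. Since $\lopen T(x,v)>c'$, there is $x'$ with $(x',v')\in\Gamma$ and $\|x'-x\|\le\|v'-v\|/c'$. Now \eqref{eqEk} reads $\|v'-v\|\le(c/c')\|v'-v\|$, which is impossible. Hence $y=v\in T(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Proposition~\ref{propClosed}, Theorem~\ref{thmSemi}, and Proposition~\ref{propEkeland} give \eqref{eqMain}. This is linear openness with the rate $\ell$ around each point of the graph, so $\sur(A+F)\ge\ell$ there; see \cite[Section 1]{CFK}. If $U=X$, then the domain of $A+F$ equals $\dom A\neq\emptyset$, and \eqref{eqMain} holds for all $t>0$. Surjectivity and \eqref{eqGlobal} follow.
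\end{proof}

The accretivity of a continuous function can be recognized from its resolvents. The next result shows that the same is true of the relaxed property. In this sense \eqref{eqRA} cannot be weakened.

\begin{theorem}\label{thmResolvent}
Let $\ell\in\R$, and let $F:X\tto X$ have nonempty bounded closed convex values and satisfy one of {\rm(H1)--(H3)} with $A=0$. The following statements are equivalent, where $\lambda$ runs through all positive numbers with $1+\lambda\ell>0$:
\begin{itemize}
\item[\rm(i)] $F$ is $\ell$-relaxed accretive;
\item[\rm(ii)] for each $\lambda$, we have $\lopen(I+\lambda F)\ge1+\lambda\ell$ at every point of $\gph(I+\lambda F)$;
\item[\rm(iii)] for each $\lambda$, the resolvent $(I+\lambda F)^{-1}$ has nonempty values on all of $X$ and is Lipschitz in the Hausdorff distance with the constant $1/(1+\lambda\ell)$.
\end{itemize}
\end{theorem}

\begin{proof}
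If (i) holds, then $I+\lambda F$ is $(1+\lambda\ell)$-relaxed accretive, because
\[
 [x'-x,\,(x+\lambda v)-(x'+\lambda v')]=\lambda[x'-x,\,v-v']-\|x'-x\| .
\]
So (ii) follows from Theorem~\ref{thmSemi}. The graph of $I+\lambda F$ is closed by the proof of Proposition~\ref{propClosed}, hence (ii) implies (iii) by Proposition~\ref{propEkeland}.

Assume (iii), and let $S$ be a compact segment. As $F$ is locally bounded, it is bounded on $S+2\delta\ball_X$ for some $\delta>0$. Take $x,x'\in S$ with $0<\|x'-x\|\le\delta$, and let $v\in F(x)$. Since $x\in(I+\lambda F)^{-1}(x+\lambda v)$, there are $x_\lambda$ and $v_\lambda\in F(x_\lambda)$ such that
\[
 x_\lambda+\lambda v_\lambda=x'+\lambda v\quad\text{and}\quad\|x_\lambda-x\|\le\frac{\|x'-x\|}{1+\lambda\ell}+\lambda^2 .
\]
For small $\lambda$ we have $\|x_\lambda-x\|\le2\delta$. Thus the vectors $v_\lambda$ are bounded, and $x_\lambda\to x'$ as $\lambda\downarrow0$. Moreover, $x_\lambda-x=x'-x+\lambda(v-v_\lambda)$, whence
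\[
 [x'-x,\,v-v_\lambda]\le\frac{\|x_\lambda-x\|-\|x'-x\|}{\lambda}\le-\frac{\ell\|x'-x\|}{1+\lambda\ell}+\lambda .
\]
Under (H1) or (H2), we have $\dist(v_\lambda,F(x'))\to0$. Under (H3), the vectors $v_\lambda$ converge weakly, along a sequence, to an element of $F(x')$, and $[x'-x,\cdot]$ is a continuous linear functional. In all cases the inequality in \eqref{eqRA} holds for $x$, $x'$, and $v$.

For two arbitrary points of $S$, divide the segment between them into pieces of length at most $\delta$, choose the values successively, and use the subadditivity of $[u,\cdot]$. This proves (i).
\end{proof}

\section{An application and examples}\label{secEx}

We begin with a class of stationary problems for which the hypotheses can be checked in finite dimensions.

\begin{corollary}\label{corLp}
Let $(\Omega,\mu)$ be a complete finite measure space, $1<p<\infty$, and $A$ an $m$-accretive operator on $X:=L^p(\Omega;\R^n)$, where $\R^n$ carries the Euclidean norm $|\cdot|$. Let $f:\R^n\tto\R^n$ be upper semicontinuous, with nonempty compact convex values and at most linear growth, and let it satisfy \eqref{eqROSL} on $\R^n$ for some $\ell>0$. Put
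\[
 F(u):=\{v\in X:\ v(\omega)\in f(u(\omega))\text{ for a.e. }\omega\},\qquad u\in X .
\]
Then $A+F$ is surjective and satisfies \eqref{eqGlobal}.
\end{corollary}

\begin{proof}
The space $X$ is uniformly smooth, and the values of $F$ are bounded, closed, and convex. By the measurable selection theorem they are nonempty, and
\[
 \sigma(F(u),\varphi)=\int_\Omega\sigma\big(f(u(\omega)),\varphi(\omega)\big)\,d\mu(\omega)\quad\text{for each}\quad\varphi\in X^* .
\]
A convergent sequence in $X$ has a subsequence which converges almost everywhere and is dominated by a function in $L^p$. So Fatou's lemma shows that $F$ is upper hemicontinuous.

Let $h:=u'-u\ne0$. By \eqref{eqROSL}, $\sigma(f(u'),h)\ge\sigma(f(u),h)+\ell|h|^2$ pointwise. As $j(h)=|h|^{p-2}h/\|h\|^{p-1}$, integration gives
\[
 \sigma(F(u'),j(h))\ge\sigma(F(u),j(h))+\ell\|h\|,
\]
which is \eqref{eqRA}. Theorem~\ref{thmMain} applies with (H3).
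\end{proof}

No compact embedding is involved, and the resolvents of $A$ need not be compact.

The next two examples use a fixed-point-free mapping of Kakutani's type \cite{Kakutani}. On the unit ball of $H:=\ell_2$ put $g(u):=(1-\|u\|,u_1,u_2,\dots)$, and extend $g$ to $H$ by composing it with the metric projection onto this ball. Then $g:H\to\ball_H$ is Lipschitz. A fixed point would have all coordinates equal, hence be zero, but $g(0)\ne0$.

\begin{example}\label{exOnePoint}\rm
The one-point condition of \cite[Theorem 3.7]{CFK} is not sufficient in infinite dimensions. On the Hilbert space $\R\times H$ let
\[
 f(s,u):=\big(s,\,u-sg(u/s)\big)\quad\text{if }s>0,\qquad f(s,u):=(s,u)\quad\text{if }s\le0 .
\]
Then $f$ is continuous, $f(0)=0$, and for $x=(s,u)$ we have
\[
 \langle f(x),x\rangle\ge s^2+\|u\|^2-|s|\,\|u\|\ge\|x\|^2/2 .
\]
Nevertheless, $f$ omits every value $(t,0)$ with $t>0$, since $f(s,u)=(t,0)$ would make $u/t$ a fixed point of $g$.
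\end{example}

For $u\neq0$, the number $[u,h]$ is the maximum of $\langle p,h\rangle$ over the norming functionals $p$ of $u$. Thus \eqref{eqRA} concerns all such functionals, whereas the usual definition of accretivity asks for just one, which amounts to using the left derivative of the norm. The weaker requirement is enough for the surjectivity of continuous single-valued mappings \cite{Deimling}. In the relaxed setting it is not.

\begin{example}\label{exLeft}\rm
Let $X:=H\times H\times H$ with the norm $\|x\|:=\max_i\|x_i\|$, and put $Sx:=x_1+x_2+x_3$. Define
\[
 K(a):=\{k\in\ball_X:\ Sk=a\},\quad a\in\ball_H,\qquad F(x):=x-K\big(g(Sx)\big),\quad x\in X .
\]
The values of $F$ are nonempty, bounded, closed, and convex.

The mapping $F$ is Lipschitz in the Hausdorff metric. Indeed, let $a,a'\in\ball_H$, $\delta:=\|a'-a\|>0$, and $k\in K(a)$. Put $b:=a'+2(a'-a)/\delta\in3\ball_H$ and $t:=\delta/(2+\delta)$. Then $k':=(1-t)k+t(b,b,b)/3$ belongs to $K(a')$, and $\|k'-k\|\le2t\le\delta$.

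Next, let $x\ne x'$ and $v=x-k\in F(x)$. Choose $i$ with $\|x_i'-x_i\|=\|x'-x\|$ and put $e:=(x_i'-x_i)/\|x'-x\|$. Then $p:z\longmapsto\langle e,z_i\rangle$ is a norming functional of $x'-x$. Let $k'$ have the $i$-th component $-e$ and the other two equal to $(g(Sx')+e)/2$. Then $v':=x'-k'\in F(x')$ and
\[
 \langle p,v'-v\rangle=\|x'-x\|+1+\langle e,k_i\rangle\ge\|x'-x\| .
\]
So $F$ satisfies the version of \eqref{eqRA} with one norming functional and $\ell=1$. However, $F$ has no zero, because $0\in F(x)$ implies $Sx=g(Sx)$.
\end{example}

\begin{remark}\rm
1. Convexity of the values cannot be omitted. On $U:=(-1,1)\subset\R$, the mapping $F(x):=\{x-1,0,x+1\}$ is Lipschitz and $1$-relaxed accretive, but it is not semiregular at $(0,0)$.

2. We do not know whether Theorem~\ref{thmMain} holds in every Banach space for mappings with noncompact values that are merely continuous in the Hausdorff metric, even when $A=0$. Section~\ref{secApprox} applies to such mappings. What is missing is a substitute for Proposition~\ref{propRefine}.
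\end{remark}

\begin{thebibliography}{00}

\bibitem{Barbu72} V. Barbu, Continuous perturbations of nonlinear $m$-accretive operators in Banach spaces, Boll. Un. Mat. Ital. 6 (1972) 270--278.

\bibitem{Barbu} V. Barbu, Nonlinear Differential Equations of Monotone Types in Banach Spaces, Springer, New York, 2010.

\bibitem{BR10} W.-J. Beyn, J. Rieger, The implicit Euler scheme for one-sided Lipschitz differential inclusions, Discrete Contin. Dyn. Syst. Ser. B 14 (2010) 409--428.

\bibitem{BR11} W.-J. Beyn, J. Rieger, An implicit function theorem for one-sided Lipschitz mappings, Set-Valued Var. Anal. 19 (2011) 343--359.

\bibitem{BR13} W.-J. Beyn, J. Rieger, A numerical method for the solution of relaxed one-sided Lipschitz algebraic inclusions, arXiv:1308.3639 (2013).

\bibitem{Bothe} D. Bothe, Upper semicontinuous perturbations of $m$-accretive operators and differential inclusions with dissipative right-hand side, Banach Center Publ. 35 (1996) 139--148.

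\bibitem{Browder} F.E. Browder, Nonlinear mappings of nonexpansive and accretive type in Banach spaces, Bull. Amer. Math. Soc. 73 (1967) 875--882.

\bibitem{CDL} O. C\^arj\u{a}, T. Donchev, A.I. Lazu, Generalized solutions of semilinear evolution inclusions, SIAM J. Optim. 26 (2016) 1365--1378.

\bibitem{CFK} R. Cibulka, M. Fabian, A.Y. Kruger, On semiregularity of mappings, arXiv:1711.04420 (2017).

\bibitem{Deimling} K. Deimling, Zeros of accretive operators, Manuscripta Math. 13 (1974) 365--374.

\bibitem{DF} T. Donchev, E. Farkhi, Stability and Euler approximation of one-sided Lipschitz differential inclusions, SIAM J. Control Optim. 36 (1998) 780--796.

\bibitem{DFR} T. Donchev, E. Farkhi, S. Reich, Fixed set iterations for relaxed Lipschitz multimaps, Nonlinear Anal. 53 (2003) 997--1015.

\bibitem{EMR} A.C. Eberhard, B.S. Mordukhovich, J. Rieger, Explicit formula for preimages of relaxed one-sided Lipschitz mappings with negative Lipschitz constants, arXiv:1902.01498 (2019).

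\bibitem{Edelstein} M. Edelstein, The construction of an asymptotic center with a fixed-point property, Bull. Amer. Math. Soc. 78 (1972) 206--208.

\bibitem{Ioffe} A.D. Ioffe, Metric regularity and subdifferential calculus, Russian Math. Surveys 55 (2000) 501--558.

\bibitem{Kakutani} S. Kakutani, Topological properties of the unit sphere of a Hilbert space, Proc. Imp. Acad. Tokyo 19 (1943) 269--271.

\bibitem{Lim} T.-C. Lim, A fixed point theorem for multivalued nonexpansive mappings in a uniformly convex Banach space, Bull. Amer. Math. Soc. 80 (1974) 1123--1126.

\bibitem{Martin} R.H. Martin, Jr., A global existence theorem for autonomous differential equations in a Banach space, Proc. Amer. Math. Soc. 26 (1970) 307--314.

\bibitem{Nadler} S.B. Nadler, Jr., Multi-valued contraction mappings, Pacific J. Math. 30 (1969) 475--488.

\bibitem{RW} J. Rieger, T. Weth, On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces, arXiv:1501.00380 (2015).

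\end{thebibliography}
\end{document}
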